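# Paying for Second Opinions with Priority: Costly Learning in Allocation Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the allocation, without money, of a stream of objects of unknown common quality to agents who must pay to evaluate them. Qualities and signals are binary. An evaluation costs $c$ and is right with probability $(1+\gamma)/2$, and each agent is present for $m$ objects. For a fixed prior and $\gamma$ bounded away from one, we identify an index $\Lambda(\gamma,c,m)$ that governs the smallest error attainable in an equilibrium of any mechanism. As $\Lambda\to0$, no mechanism improves on the prior. For large $\Lambda$, the smallest error is of order $(\log\Lambda)/\Lambda$ if $m=1$ and is $e^{-\Theta(\Lambda)}$ if $m\ge2$. The exponential rate is attained by a batching mechanism that withholds feedback and rewards accurate reports with lottery tickets for a later object. For bounded $m$, errors can therefore vanish if and only if $c=o(\gamma^3)$, although learning is nearly free whenever $c=o(\gamma^2)$. This gap closes exactly when $m$ is at least of order $\gamma^{-2}$, the number of opinions needed to judge one object.

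## 1 Introduction

A deceased-donor organ is offered to many patients, and each of their transplant teams can form its own opinion of it. When offers are made one at a time, early refusals discourage later teams and usable organs are lost [4, 21]. Ashlagi, Kang, Koren and Monachou [2] propose to pool the opinions instead. They show that majority votes in batches of suitable size are truthful and are right more often than sequential offers, provided that the prior is below the precision of a signal. They suggest using such batches for provisional offers.

In their model, opinions are free. In practice, assessing an organ takes work, and a team that is unlikely to receive it has little reason to do that work. In the lung data of Doval et al. [4], over 95% of offers receive a provisional yes and fewer than 1% receive a final yes. Provisional answers take about ten minutes on average, and final answers about three hours. We ask how much a planner can learn when opinions are costly and she has nothing to pay with except the objects themselves.

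We keep the binary qualities, binary signals and payoffs of [2], and add two features. First, each signal must be acquired covertly at cost $c$. Second, objects arrive in an infinite stream, and each agent is present for $m$ of them. A signal is right with probability $(1+\gamma)/2$. The planner may use any mechanism without payments and may select its equilibrium. Throughout, the prior is fixed and $\gamma$ is bounded away from one.

We show that the smallest attainable error is governed by the index

$$
\Lambda=\frac{\gamma^2}{c}\,\phi,\qquad
\phi=\min\left\{1,\ \gamma m,\ \gamma\sqrt{m\log\left(e+\frac{\gamma^2}{c^2m}\right)}\right\}. \tag{1}
$$

Judging one object takes about $\gamma^{-2}$ evaluations and so costs about $c/\gamma^2$. The factor $\phi$ measures the evaluation cost that one object can finance. Errors can vanish if and only if $\Lambda\to\infty$.

When $m=1$, evaluations must be paid for with mistakes. An agent looks at the object only if she risks receiving a bad one, so the probability of allocating a bad object is at least proportional to the total evaluation cost. The smallest error is then of order $(\log\Lambda)/\Lambda$, and we find the exact leading constant.

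When $m\ge2$, the planner can pay for the evaluation of one object with a chance at another. We introduce *linked batching mechanisms*, which decide on each object by one majority vote and give lottery tickets to agents who agree with their peers. They attain error $e^{-\Theta(\Lambda)}$ for large $\Lambda$, and no mechanism has an exponent of larger order. For the uniform prior and fixed $\gamma$ and $m$, we also find the exact exponent as $c\to0$.

These results reveal a barrier to the wisdom of crowds when the good is rival. An evaluation makes a right answer more likely by about $\gamma$, so it requires a stake of about $c/\gamma$. The stakes of $\gamma^{-2}$ agents add up to $c/\gamma^3$, and there is only one object to stake. If $m$ is bounded and $\gamma^3\ll c\ll\gamma^2$, the crowd could learn the quality almost perfectly at almost no cost, yet every equilibrium of every mechanism is asymptotically no better than following the prior. The barrier disappears exactly when $m$ is at least of order $\gamma^{-2}$.

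**Related literature.** The closest work is [2]. Sato and Shirakawa [16] find optimal mechanisms for distributing common-value goods without transfers. In both papers signals are exogenous and the allocation is made once. Our bound for $m=1$ is a counterpart, without prices, of the paradox of Grossman and Stiglitz [7].

Costly information has been studied for committees, where the decision is a public good [6, 12, 15]. Martinelli [12] shows that large elections among voters with identical preferences can aggregate information when the first two derivatives of the cost of precision vanish at zero. A condition on the third derivative arises in that literature when preferences are heterogeneous. Here a cubic condition is necessary with identical preferences and for every mechanism.

Our constructions use several known ideas. Scoring reports against those of peers is the basis of peer prediction [3, 14], where spot checks [5] and tournaments under limited liability [22] have also been studied. Shah and Zhou [17] use multiplicative rewards. Laux [10] and Hartline et al. [8] show how one bounded reward can motivate many tasks, and Abreu, Milgrom and Pearce [1] show the value of withholding feedback. Jackson and Sonnenschein [9] link decisions to relax incentive constraints. Merrifield and Saari [13] propose rewarding reviewers by improving the rank of their own proposals. Efficient testing in a few stages is classical [11].

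Our main impossibility bound is related to the likelihood-ratio bounds of Sugaya and Wolitzky [18] for repeated games, and its logarithm has the same origin as in Talagrand's level-one inequality [19]. To our knowledge, matching bounds on learning over all mechanisms were not known for markets in which the evaluated objects are the only rewards.

## 2 Model

**Objects and agents.** In each period $t=1,2,\dots$ one object arrives, and it is allocated or discarded in that period. The qualities $\omega_t\in\{+1,-1\}$ are independent, with $\mathbb P(\omega_t=+1)=\mu\in(0,1)$. We call an object *good* if $\omega_t=+1$ and *bad* otherwise.

In each period a *cohort* of $I$ agents arrives, where $I$ is finite but as large as the planner wishes. An agent stays for $m\ge1$ periods or until she receives an object. While present, agent $i$ may *evaluate* the current object once, at cost $c>0$. She then observes a signal $s_{it}\in\{+1,-1\}$ that equals $\omega_t$ with probability $q$. Signals are independent conditional on the qualities. Nobody else observes her signal or whether she evaluated. Her payoff is $v_i-cK_i$, where $K_i$ is her number of evaluations and $v_i$ is the quality of the object she receives, or $0$ if she receives none.

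We fix $\mu$ and a bound $\bar q<1$, and let $q\in(1/2,\bar q]$, $c$ and $m$ vary. Unless stated otherwise, constants depend only on $\mu$ and $\bar q$. Write

$$
\nu=\min\{\mu,1-\mu\},\qquad \gamma=2q-1,\qquad \lambda=\frac{q}{1-q},\qquad D=\gamma\log\lambda ,
$$

and let $\bar\gamma,\bar\lambda$ be the values at $q=\bar q$. The number $D$ is the Kullback–Leibler divergence of one signal, and $2\gamma^2\le D\le 2\gamma^2/(1-\gamma)$.

**Mechanisms.** In each period a mechanism runs a finite protocol of public or private messages, and then gives the object to a present agent or discards it. The protocol may be random and may depend on all earlier messages. There are no payments, and each agent must have a strategy that guarantees she receives no object. An *incentive-compatible mechanism* $V$ is a mechanism together with a Bayes–Nash equilibrium of it. For $m=1$, the class includes sequential offers and the batching mechanisms of [2], each with any of its equilibria.

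**Correctness.** Let $\varepsilon_t$ be the probability that object $t$ is good and discarded, or bad and allocated. Let $N_t$ be the number of agents who evaluate it. The *error* and the *workload* of $V$ are

$$
\varepsilon=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\varepsilon_t,\qquad
N=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E N_t .
$$

The correctness of $V$ is $1-\varepsilon$. Let $\varepsilon^*$ be the infimum of $\varepsilon$ over all $I$ and all incentive-compatible mechanisms. Always discarding when $\mu<1/2$, and otherwise offering each object to one new agent, shows that $\varepsilon^*\le\nu$.

**Upper bound on correctness.** The following statistical bound holds regardless of incentives.

**Lemma 1.** *For any mechanism and any strategies,*
$$\varepsilon\ge\frac\nu2e^{-DN}\qquad\text{and}\qquad \varepsilon\ge\nu\left(1-\sqrt{DN/2}\right).$$

Conversely, the majority of $n$ signals is wrong with probability at most $e^{-n\gamma^2/2}$. (We always break ties by a fair coin.) Hence a planner who could command truthful evaluations could make both $\varepsilon$ and $cN$ vanish if and only if $c=o(\gamma^2)$. This is our benchmark.

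**Discussion of the assumptions.** The planner knows the parameters. Agents do not discount within their stay, and they learn only their own signals and what the mechanism tells them.

In the mechanisms we construct, reports are provisional. An agent who is offered the object may refuse it, and may postpone her evaluation until she holds the offer. A refused object is discarded. In each period one arriving agent, the *head of the queue*, is the default recipient. She makes no reports and is considered only for that object.

Our lower bounds on the error also hold if the planner observes each quality after its period. They also hold for any signal whose likelihood ratio lies in $[1/\lambda,\lambda]$. Such a signal is a garbling of ours, and the deviations in the proofs only require an agent to simulate a signal.

## 3 Paying for Evaluations with a Single Object

We begin with $m=1$, which is the setting of [2] with costly signals. An agent can skip her evaluation and invent a signal, drawn as if the object were good. If the object is good, the distribution of the outcome is unchanged. If it is bad, she becomes at most $\lambda$ times as likely to receive it. Only this risk can deter her. The next lemma records the argument for every $m$.

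**Lemma 2.** *Every incentive-compatible mechanism satisfies*
$$cN\le\mu\left(1-(2q)^{1-m}\right)+(\lambda^m-1)\,\varepsilon .$$
*In particular, $cN\le(\lambda-1)\varepsilon$ when $m=1$.*

To match this bound, the planner needs an event on which good and bad objects are equally likely, whatever the prior. She can construct one from the reports of other agents.

**Lemma 3.** *Let $Y\in\{+1,-1\}$ satisfy $\mathbb P(Y\ne\omega\mid\omega)=\delta\le\nu/7$ for both values of $\omega$. From $Y$ and independent randomness, the planner can draw a **reference** $Z\in\{-1,0,+1\}$ such that, for $w=\pm1$,*
$$\mathbb P(\omega=w,\ Z=w)=\nu/3,\qquad \mathbb P(\omega=w,\ Z=-w)=\nu/6 .$$

Define
$$
\kappa=\frac{c}{(\lambda-1)D},\qquad \ell=\log\frac1\kappa,\qquad \alpha=\frac{2c}{\nu\gamma}.
$$
Note that $\kappa$ is of order $c/\gamma^3$.

**Definition 1.** For small $\kappa$, the *spot-check mechanism* $V_{\mathrm{spot}}$ uses two batches, of sizes $n_1=\lceil(\ell+\ell^{2/3})/D\rceil$ and $n_2=\lceil2\ell/\gamma^2\rceil$.

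1. At most one of these agents is secretly marked. Each is marked as *checked* with probability $\alpha$ and as *favored* with probability $2\bar\lambda\alpha$.
2. The first batch reports. Let $X$ be $\log\lambda$ times the sum of its reports. The object is approved if $X\ge\ell$ and rejected if $X\le-\ell$. Otherwise the second batch is asked, and its majority decides.
3. If the marked agent was asked, let $Y$ be the majority of the other reports in her batch and let $Z$ be a reference drawn from $Y$. A checked agent is offered the object if she reported $+1$ and $Z\ne0$. A favored agent is offered it if $Y=+1$.
4. If step 3 makes no offer and the object is approved, it is offered to the head of the queue.

An agent is told only her batch, whether she is asked, and whether she is offered the object.

Checks make an evaluation worth its cost. Favored offers make every offer such good news that an agent gains nothing by waiting for one before she evaluates.

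**Proposition 1.** *Let $m=1$. As $\kappa\to0$, uniformly in $q\le\bar q$,*
$$\varepsilon^*=(1+o(1))\,\kappa\log(1/\kappa).$$
*The mechanism $V_{\mathrm{spot}}$ attains this rate in an equilibrium in which every agent who is asked evaluates and reports truthfully.*

Thus two batches are asymptotically optimal among all mechanisms, for every prior. The proofs for this section are in Appendix B.

## 4 Linked Batching Mechanisms

When agents stay for more than one period, a report on one object can affect who receives another. Our main result determines how much the planner gains from this.

**Theorem 1.** *Fix $\mu\in(0,1)$ and $\bar q<1$. There are constants $a,b,\Lambda_0>0$ such that the following hold for all $q\in(1/2,\bar q]$, $c>0$ and $m\ge1$, with $\Lambda$ given by (1).*

*(i) Every incentive-compatible mechanism has $\varepsilon\ge\frac\nu2e^{-b\Lambda}$ and $\varepsilon\ge\nu(1-b\sqrt\Lambda)$.*

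*(ii) If $m\ge2$ and $\Lambda\ge\Lambda_0$, some incentive-compatible linked batching mechanism has $\varepsilon\le e^{-a\Lambda}$.*

*(iii) If $m=1$ and $\Lambda\ge\Lambda_0$, then $a(\log\Lambda)/\Lambda\le\varepsilon^*\le b(\log\Lambda)/\Lambda$.*

The same threshold applies when the planner also counts the cost of evaluations.

**Corollary 1.** *Along any sequence of parameters $(q,c,m)$, with $\mu$ and $\bar q$ fixed, the following are equivalent:*

*(a) $\varepsilon^*\to0$;*

*(b) some incentive-compatible mechanisms have $\varepsilon+cN\to0$;*

*(c) $\Lambda\to\infty$.*

*For bounded $m$, condition (c) reads $c=o(\gamma^3)$. If $m\gamma^2$ is bounded away from zero, it is the benchmark condition $c=o(\gamma^2)$. If $m\gamma^2\to0$, there are costs $c=o(\gamma^2)$ for which $\varepsilon^*\to\nu$.*

Part (iii) of the theorem follows from Proposition 1. Section 4.1 gives the bound behind part (i), and Section 4.2 gives the mechanism behind part (ii). The proofs are in Appendix C.

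### 4.1 How Much Evaluation Can Be Financed

**Lemma 4.** *Let $\sigma=\gamma/(1-\gamma)$. Every incentive-compatible mechanism satisfies*
$$cN\le\min\left\{1,\ 2\sigma m,\ 11\sigma\sqrt{m\log(e+N/m)}\right\}.$$

The idea of the proof is as follows. An agent can replace a small random fraction of her evaluations by coin tosses. The evidence against this deviation is a martingale with at most $m$ steps, each of size at most $\sigma$. Her incentive to work is limited by the size of this martingale on the event that she receives an object.

The martingale is typically at most of order $\sigma\sqrt m$. The planner can do better by rewarding only exceptional records. However, the workload per object amounts to only $N/m$ full records, and the best of these is better than a typical one by a factor of about $\sqrt{\log(N/m)}$. A stopping argument shows that choosing adaptively whom to ask improves this by at most a constant factor.

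### 4.2 Improving Correctness via Priority Lotteries

Given integers $1\le k\le m-1$ and $L\ge1$, let

$$
\eta=\min\left\{1,\ \sqrt{\frac{\log(eL)}{k}},\ \frac1{4k\gamma}\right\},\qquad H=100L .
$$

**Definition 2.** In the *linked batching mechanism* $V_{\mathrm{link}}(k,L)$, each cohort contains a left team and a right team of $L$ agents each. Every team member starts with one ticket, and tickets are divisible. Objects $t<k$ are discarded. Each period $t\ge k$ has three steps.

1. **Vote.** The teams of cohorts $t-k+1,\dots,t$ report on object $t$. It is approved if the majority of these $2kL$ reports is $+1$.
2. **Score.** One reference for all left teams is drawn from the majority of the $kL$ reports of the right teams, and vice versa. An agent with report $r$ and reference $Z$ has her tickets multiplied by $1+\eta rZ$.
3. **Allocate.** A fair coin selects one team of cohort $t-k$. Its members enter a lottery with their tickets, and the head of the queue enters with $H$ tickets. If the object is approved, it is offered to the winner. When $t=k$, the head is the only entrant.

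Agents know their cohort and team. They are told nothing else, except when they are offered an object.

**Proposition 2.** *Suppose that*
$$e^{-kL\gamma^2/2}\le\frac{\nu}{7\bar\lambda}\qquad\text{and}\qquad c\le\frac{\nu^2\gamma\eta}{3200\,L}. \tag{2}$$
*Then $V_{\mathrm{link}}(k,L)$ has the following properties.*

*(i) It is an equilibrium for agents to evaluate whenever asked, report truthfully and accept every offer. This behavior is optimal after every private history.*

*(ii) In this equilibrium, $\varepsilon\le e^{-kL\gamma^2}$ and $N=2kL$.*

*(iii) An approved object goes to the head of the queue with probability at least $0.98$.*

Multiplying tickets lets one prize motivate all $k$ of an agent's evaluations. A larger $\eta$ raises the reward for each of them. If $\eta$ is too large, however, an agent's expected tickets come mostly from records with which she would win anyway, and further tickets are worth little to her. The condition $k\eta^2\le\log(eL)$ prevents this, and it produces the same logarithm as Lemma 4.

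## 5 Exact Exponents and Chosen Precision

We complement Theorem 1 with two results, proved in Appendix D.

**Exact exponent.** For the uniform prior, the deviation in Lemma 2 is the only one that matters as evaluations become cheap.

**Proposition 3.** *Let $\mu=1/2$, and fix $q$ and $m\ge2$. Then*
$$\lim_{c\to0}\ c\log\frac1{\varepsilon^*}=\frac D2\left(1-(2q)^{1-m}\right).$$

The factor $1-(2q)^{1-m}$ is the share of the full-information surplus that can be turned into evaluations while errors vanish. For $q=0.7$ it is about $0.29$, $0.74$ and $0.95$ at $m=2$, $5$ and $10$.

**Chosen precision.** Weak signals arise naturally when agents decide how carefully to look. Suppose that an agent who evaluates an object covertly chooses a strength $g\in(0,\bar\gamma]$, pays $\psi(g)$, and observes a signal of precision $(1+g)/2$. She may still evaluate each object only once. Assume that $\psi:[0,\bar\gamma]\to\mathbb R$ is convex, with $\psi(0)=0$ and $\psi(g)>0$ for $g>0$.

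**Proposition 4.** *In this model, for every $\mu\in(0,1)$ and every fixed $m$,*
$$\varepsilon^*=0\quad\text{if and only if}\quad\liminf_{g\downarrow0}\frac{\psi(g)}{g^3}=0 .$$

For $\psi(g)=g^p$, arbitrarily accurate allocation is thus possible exactly when $p>3$. A planner who could command evaluations would obtain it at arbitrarily small total cost whenever $p>2$.

## 6 Discussion and Conclusion

When opinions are costly, what a market can learn is limited by the number of evaluations that its objects can finance. A single object can finance evaluations only through the risk of a bad allocation. Linking it to one later object turns an error that is nearly linear in $c$ into one that is exponentially small in $1/c$. With weak signals, matching the benchmark for all costs requires each agent to see about as many objects as it takes opinions to judge one.

In the lung allocation system described in [4], refusing an offer does not affect a patient's later priority. Our results suggest that a small reward in priority for accurate provisional answers could make those answers informative. In the linked mechanism, fewer than 2% of approved objects are used for this purpose.

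The analysis has several limits. The constants in Theorem 1 are not optimized, and the exact exponent is established only for the uniform prior. Our mechanisms have informative equilibria, but they may also have uninformative ones, and we do not address collusion. The linked mechanisms use the infinite horizon and withhold feedback while an agent is being scored. Heterogeneous patients, and the fairness of tying a patient's priority to her team's record, lie outside the model.

## Appendix A. Proof of Lemma 1

Let $P_+$ and $P_-$ be the laws, given $\omega_t=+1$ and $\omega_t=-1$, of the full record up to the end of period $t$. The record consists of earlier qualities, randomizations, messages and acquired signals. Every step other than an evaluation of object $t$ has the same conditional law under both measures, and each such evaluation contributes divergence $D$. By the chain rule,

$$\mathrm{KL}(P_\pm\,\|\,P_\mp)=D\,\mathbb E[N_t\mid\omega_t=\pm1].$$

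The smaller of these two divergences is at most $D\,\mathbb EN_t$. The allocation is a function of the record, so $\varepsilon_t\ge\nu(1-\mathrm{TV}(P_+,P_-))$. Property (E1) of Appendix E gives both bounds for period $t$, with $\mathbb EN_t$ in place of $N$. Both are convex and decreasing in $\mathbb EN_t$, so averaging over $t$ proves the lemma. ∎

## Appendix B. Proofs for Section 3

The impossibility proofs use *imitation deviations*. The agent follows her equilibrium strategy, but when it calls for an evaluation she may skip it and feed the strategy a signal that she generates herself.

We record a play using the signals fed to the strategy. Because evaluation is covert, the probability of a play conditional on all qualities is its equilibrium probability multiplied by one factor for each evaluation called for. That factor is the probability of the fed signal under the deviation, divided by its probability under a real evaluation.

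### B.1 Proof of Lemma 2

Let $p_i^+$ and $p_i^-$ be the equilibrium probabilities that agent $i$ receives a good and a bad object. Consider the deviation in which she never evaluates. In her first $m-1$ periods she feeds her strategy fair coins. In her last period she feeds it a signal that equals $+1$ with probability $q$.

On a play where she receives a good object, each coin contributes a factor of at least $1/(2q)$. If there is a factor for her last period, it equals $1$, since the good object is then the one from that period. On any play, every factor is at most $\lambda$. Equilibrium therefore requires

$$p_i^+-p_i^--c\,\mathbb EK_i\ \ge\ (2q)^{1-m}p_i^+-\lambda^mp_i^- .$$

Sum over the agents who arrive by period $T$. They perform all evaluations of the first $T$ objects, and they can receive only the first $T+m$ objects. Hence

$$c\sum_{t\le T}\mathbb EN_t\le\left(1-(2q)^{1-m}\right)\mu(T+m)+(\lambda^m-1)\sum_{t\le T+m}\varepsilon_t .$$

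Divide by $T$ and let $T\to\infty$. ∎

### B.2 Proof of Lemma 3

Let $\mu_w=\mathbb P(\omega=w)$. Let $\pi_w$ put mass $\nu/(3\mu_w)$ on $w$, mass $\nu/(6\mu_w)$ on $-w$, and the remaining mass on $0$. All three masses are at least $\nu/6$. Draw $Z$ from

$$\frac{(1-\delta)\pi_Y-\delta\pi_{-Y}}{1-2\delta}.$$

This is a probability distribution, because $(1-\delta)\nu/6\ge\nu/7\ge\delta$. Averaging over $Y$ shows that the law of $Z$ given $\omega$ is $\pi_\omega$. ∎

### B.3 Proof of Proposition 1

*Lower bound.* Take any incentive-compatible mechanism and let $x=\varepsilon/\kappa$. Lemma 2 gives $DN\le x$, and Lemma 1 then gives $xe^x\ge\nu/(2\kappa)$. Hence $x\ge(1-o(1))\ell$.

*Feasibility of $V_{\mathrm{spot}}$.* Since $\lambda-1=\gamma/(1-q)$,

$$\alpha\nu(1-q)/2=\kappa D. \tag{3}$$

Thus $\alpha=O(\kappa D)$. As $n_1+n_2=O(\ell/D)$, the total marking probability is $O(\kappa\ell)=o(1)$. Both $n_1\gamma^2$ and $n_2\gamma^2$ tend to infinity. By (E2), the error probability $\delta$ of $Y$ therefore tends to zero for either batch, and Lemma 3 applies.

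*The test.* Suppose that reports are truthful. By (E2) and (E3), the decision in step 2 is wrong with probability at most $2\kappa$. Given $\omega$, the variable $\omega X$ has mean at least $\ell+\ell^{2/3}$ and variance at most $n_1\log^2\lambda=O(\ell)$. By Chebyshev's inequality, the second batch is asked with probability $O(\ell^{-1/3})$. Hence $N=(1+o(1))\ell/D$.

*Incentives.* By symmetry, the second batch is asked with the same probability in both states. So an agent who is asked still holds the prior $\mu$, and she has learned nothing about the mark. Condition on her being asked. For either fixed report and small $\kappa$,

$$\mathbb P(\text{offer},\ \omega=+1)\ge2\bar\lambda\alpha\mu(1-\delta)\ge\bar\lambda\alpha\nu,\qquad
\mathbb P(\text{offer},\ \omega=-1)\le2\bar\lambda\alpha\delta+\frac{\alpha\nu}2\le\alpha\nu .$$

An offer thus carries odds of at least $\bar\lambda$ in favor of a good object. Accepting is optimal whatever her own signal is, so an evaluation after she reports has no value.

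The event $Z\ne0$ has joint probability $\nu/2$ with each state. If her report is $r$, the expected quality she receives is therefore a constant plus

$$\frac{\alpha\nu}{2}\Big[\mathbb P(r=+1\mid\omega=+1)-\mathbb P(r=+1\mid\omega=-1)\Big]. \tag{4}$$

The bracket is $0$ without an evaluation. With one, it is at most $\gamma$, with equality for the truthful report. Since $\alpha\nu\gamma/2=c$, evaluating and reporting truthfully is optimal. (Raising $\alpha$ by a factor $1+o(1)$ makes it strictly optimal.)

The head of the queue is offered a good object with probability $\mu-o(1)$ and a bad one with probability at most $2\kappa$. She too accepts without evaluating.

*Error.* If step 2 decides correctly, an error occurs only when step 3 offers a bad object. By (3) and $\delta=o(1)$,

$$\varepsilon\le2\kappa+N\left[\frac{\alpha\nu(1-q)}2+o(\alpha)\right]=(1+o(1))\,\kappa\ell .\qquad∎$$

## Appendix C. Proofs for Section 4

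### C.1 Proof of Lemma 4

Fix an agent and drop her index. Let $p=\mathbb E|v|$ be her probability of receiving an object. She can secure payoff $0$, so $c\,\mathbb EK\le p$. Summing over agents as in Lemma 2 gives $cN\le1$.

Put $h=\sigma\sqrt m$. If $h>1/2$, the other two terms in the lemma exceed $1$ and we are done. Assume that $h\le1/2$.

*Step 1: a local deviation.* Let $\chi_t$ indicate that her strategy calls for an evaluation of object $t$. Define

$$\xi_t=\frac{\gamma s_t\omega_t}{1+\gamma s_t\omega_t},\qquad S=\sum_t\chi_t\xi_t ,$$

where the sum runs over her $m$ periods. Then $|\xi_t|\le\sigma$, and $\xi_t$ has mean zero given $\omega_t$.

Condition on all qualities, all randomizations and all potential signals of other agents, and reveal her potential signals in order. The indicator $\chi_t$ is determined before $s_t$ is revealed. So the partial sums of $S$ form a martingale, and $\mathbb ES^2\le\sigma^2\,\mathbb EK$.

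Suppose that she replaces each evaluation by a fair coin, independently with probability $\theta$. The factor for a fed signal is

$$\frac{1+(1-\theta)\gamma s_t\omega_t}{1+\gamma s_t\omega_t}=1-\theta\xi_t .$$

She pays for each evaluation called for with probability $1-\theta$. Her payoff is therefore

$$U(\theta)=\mathbb E\Big[\big(v-c(1-\theta)K\big)\prod_t(1-\theta\chi_t\xi_t)\Big].$$

Equilibrium requires $U'(0)\le0$, that is, $c\,\mathbb EK\le\mathbb E[vS]-c\,\mathbb E[KS]$. Since $K\le m$, the Cauchy–Schwarz inequality gives

$$|\mathbb E[KS]|\le\sqrt{m\,\mathbb EK}\,\sqrt{\sigma^2\,\mathbb EK}=h\,\mathbb EK\le\tfrac12\mathbb EK .$$

Hence

$$c\,\mathbb EK\le2\,\mathbb E|vS| . \tag{5}$$

As $|S|\le\sigma m$, summing (5) over agents gives $cN\le2\sigma m$.

*Step 2: a tail bound proportional to the workload.* By Kolmogorov's inequality, some partial sum reaches absolute value $h$ with probability at most $\mathbb ES^2/h^2\le\mathbb EK/m$. The first partial sum to do so has absolute value at most $h+\sigma\le2h$. Applying Azuma's inequality from that time gives

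$$\mathbb P\big(|S|\ge(2+z)h\big)\le\frac{2\,\mathbb EK}{m}e^{-z^2/2}\qquad(z\ge0).$$

For $z\ge1$ we have $\int_z^\infty e^{-u^2/2}du\le e^{-z^2/2}$. Therefore

$$\mathbb E|vS|\le(2+z)hp+\mathbb E\big(|S|-(2+z)h\big)^+\le(2+z)hp+\frac{2h\,\mathbb EK}{m}e^{-z^2/2}. \tag{6}$$

*Step 3: summation.* Sum over the agents who arrive by period $T$, and let $\tilde N_T=\sum_i\mathbb EK_i/(T+m)$. These agents have $\sum_ip_i\le T+m$. Taking $z=\sqrt{2\log(e+\tilde N_T/m)}$ in (5) and (6) gives

$$c\tilde N_T\le2h(4+z)\le11h\sqrt{\log(e+\tilde N_T/m)} .$$

Finally, $\sum_i\mathbb EK_i$ lies between $\sum_{t\le T}\mathbb EN_t$ and $\sum_{t\le T+m}\mathbb EN_t$. So $\limsup_T\tilde N_T=N$, and the inequality passes to the limit. ∎

### C.2 Proof of Proposition 2

By (E2) and (2), the references exist. Under truthful reports, the vote is wrong in either state with the same probability $\delta'\le e^{-kL\gamma^2}$. This proves (ii), given (i). Lemma 3 gives

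$$\mathbb EZ=0,\qquad\mathbb E|Z|=\nu,\qquad\mathbb E[\omega Z]=\nu/3 . \tag{7}$$

*Step 1: offers.* The lottery for object $t$ is independent of $\omega_t$ and of the vote on it, and no entrant takes part in that vote. An offer therefore carries odds

$$\frac{\mu(1-\delta')}{(1-\mu)\delta'}\ge\bar\lambda .$$

So it is optimal to accept without evaluating, and winning the lottery is worth $\mu-\delta'\ge\nu/2$.

Now fix a team member, and suppose that all others follow the prescription. Her reports affect neither her own team's references nor anyone else's reports. They matter to her only through her own tickets.

We argue by backward induction. Fix a period $t$ in which she is asked, and condition on any private history before it. Assume that she evaluates and reports truthfully in all later periods. The variables attached to different objects remain independent under this conditioning, because she has observed only her own signals.

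*Step 2: moments.* Let $A$ be the product of her ticket multipliers for all objects other than $t$. Let $B_j$ be the same product for teammate $j$, and let $B=\sum_jB_j$. These variables are independent of everything in period $t$.

Each factor of $A$ has the form $1+\eta y$ with $y=rZ$, and we claim that $|\mathbb Ey|\le\gamma$.

- For a later object, $\mathbb Ey=\gamma\nu/3$.
- For an earlier object that she did not evaluate, $\mathbb Ey=0$.
- For an earlier object on which she saw the signal $w$, we have $|\mathbb E[Z\mathbf 1_{s=w}]|=\gamma\nu/6$ by (7), and $\mathbb P(s=w)\ge\nu$. So $|\mathbb Ey|\le\gamma/6$.

Moreover, given the quality, the reference and her own signal and report, a teammate's factor has mean at most $1+\eta\gamma$. All factors are nonnegative. Since $k\eta\gamma\le1/4$ and $k\eta^2\le\log(eL)$,

$$
\begin{aligned}
\mathbb EA&\ge(1-\eta\gamma)^k\ge3/4,\\
\mathbb E[AB]&\le L(1+\eta\gamma)^{2k}\le e^{1/2}L,\\
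\mathbb EA^2&\le(1+2\eta\gamma+\eta^2)^k\le e^{3/2}L .
\end{aligned}\tag{8}
$$

*Step 3: the effect of one report.* From now on $\omega$, $Z$ and the signals refer to object $t$. Let

$$Q=H+\sum_jB_j(1+\eta s_jZ),$$

so that $H\le Q\le H+2B$. If her team is selected and she reports $r$, she wins with probability

$$\Psi(r)=\frac{A(1+\eta rZ)}{Q+A(1+\eta rZ)}=\bar\Psi+r\Delta ,$$

where $\bar\Psi=(\Psi(1)+\Psi(-1))/2$ and

$$\Delta=\eta ZAR,\qquad R=\frac{Q}{(Q+A)^2-\eta^2A^2}.$$

On the event $Z\ne0$, the joint law of $\omega$, $Z$ and the teammates' signals is invariant under changing all their signs. This change preserves $Q$ and reverses the sign of $\Delta$. Hence $\mathbb E\Delta=0$.

Next, $R\le1/Q\le1/H$, and

$$R\ge\frac{Q}{(Q+A)^2}\ge\frac1Q-\frac{2A}{Q^2}\ge\frac1H-\frac{2(A+B)}{H^2}.$$

Using (7), (8), independence and $H=100L$, we obtain

$$
\mathbb E[\omega\Delta]\ge\frac\eta H\left(\frac\nu3\,\mathbb EA-\frac{2\nu\,\mathbb E[A^2+AB]}H\right)
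\ge\frac{\eta\nu}H\left(\frac14-\frac{e^{3/2}+e^{1/2}}{50}\right)\ge\frac{\eta\nu}{800L}.
$$

*Step 4: the best response.* Her signal $s$ is independent of $\Delta$ given $\omega$, so $\mathbb E[s\Delta]=\gamma\,\mathbb E[\omega\Delta]>0$. A report that does not depend on her signal has $\mathbb E[r\Delta]=0$, and the report $-s$ does worse. An evaluation after reporting only adds cost.

Her team is selected with probability $1/2$. So evaluating and reporting truthfully gains, over any uninformed report, at least

$$\frac12\cdot\frac\nu2\cdot\frac{\gamma\eta\nu}{800L}\ge c .$$

This completes the induction and proves (i).

For (iii), a team's expected number of tickets is at most $L(1+\eta\gamma)^k\le e^{1/4}L$. The head therefore loses the lottery with probability at most $e^{1/4}/100<0.02$. ∎

### C.3 Proof of Theorem 1

*Part (i).* Let $y=\gamma/(c\sqrt m)$, $u=N/m$ and $x=11\sigma/(c\sqrt m)$. By Lemma 4,

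$$u^2\le x^2\log(e+u)\le x^2(1+u),$$

so $u\le1+x^2$. Since $x=O(y)$, it follows that $\log(e+u)=O(\log(e+y^2))$. Substituting this into Lemma 4 gives $cN=O(\phi)$. Thus $DN=O(\Lambda)$, and Lemma 1 gives both bounds.

*Part (ii).* Choose $\theta\in(0,1)$ so small that $\theta J\le\nu^2/3200$, where $J=4\sqrt{1+\log(1/\theta)}$. Set

$$k=\min\{m-1,\lceil\gamma^{-2}\rceil\},\qquad L=\left\lfloor\frac{\theta\phi}{ck}\right\rfloor=\left\lfloor\frac{\theta\Lambda}{k\gamma^2}\right\rfloor .$$

Since $k\gamma^2\le2$, for large $\Lambda$ we have $L\ge1$ and $L\ge\theta\phi/(2ck)$. Hence $kL\gamma^2\ge\theta\Lambda/2$, and the first condition in (2) holds for large $\Lambda$.

As $ckL\le\theta\phi$, the second condition in (2) follows once we show that

$$\gamma\eta k=\min\left\{\gamma k,\ \gamma\sqrt{k\log(eL)},\ \tfrac14\right\}\ge\frac\phi J. \tag{9}$$

The third term is at least $\phi/J$, because $\phi\le1$ and $J\ge4$. If $k=\lceil\gamma^{-2}\rceil$, the first two terms are at least $1$, and (9) holds.

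Otherwise $k=m-1\ge m/2$, and the first term is at least $\phi/2$. If $\phi\le\gamma\sqrt m$, the second term is at least $\phi/\sqrt2$. If $\phi>\gamma\sqrt m$, then $eL\ge\theta\phi/(ck)\ge\theta y$, and so

$$\log(e+y^2)\le\log\big(2(eL/\theta)^2\big)\le\big(3+2\log(1/\theta)\big)\log(eL).$$

It follows that $\phi\le\gamma\sqrt{m\log(e+y^2)}\le J\gamma\sqrt{k\log(eL)}$. This proves (9), and Proposition 2 gives $\varepsilon\le e^{-\theta\Lambda/2}$.

*Part (iii).* For $m=1$ we have $\Lambda=\gamma^3/c$, which is within constant factors of $1/\kappa$. Apply Proposition 1. ∎

### C.4 Proof of Corollary 1

Clearly (b) implies (a), and (a) implies (c) by Theorem 1(i). Assume (c). For terms of the sequence with $m=1$, Proposition 1 and Lemma 2 give (b).

For terms with $m\ge2$, take $k$ and $L$ as in Section C.3, and replace $L$ by $L'=\lceil\sqrt\Lambda/(k\gamma^2)\rceil$. For large $\Lambda$ we have $L'\le L$. The ratio $\eta/L$ is decreasing in $L$, and $kL'\gamma^2\ge\sqrt\Lambda$, so (2) still holds. Since $\Lambda\le\gamma^2/c$, Proposition 2 gives

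$$\varepsilon\le e^{-\sqrt\Lambda},\qquad cN\le\frac{2(\sqrt\Lambda+2)}{\Lambda}.$$

This proves (b).

For the remaining claims, note that $\min\{1,\gamma\sqrt m\}\le\phi\le\min\{1,\gamma m\}$. So $\phi$ is of order $\gamma$ for bounded $m$, and of order $1$ when $m\gamma^2$ is bounded away from zero. If $z=m\gamma^2\to0$, take $c=\gamma^2z^{1/4}$. Then

$$\Lambda\le z^{1/4}\sqrt{\log(e+z^{-3/2})}\to0,$$

and Theorem 1(i) gives $\varepsilon^*\to\nu$. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Proposition 3

Let $k=m-1$ and $\rho=1-(2q)^{-k}$. In this proof, constants may depend on every parameter except $c$.

*Lower bound on the error.* If $\varepsilon\le c$, Lemma 2 gives $N\le\rho/(2c)+\lambda^m$. By Lemma 1,

$$\varepsilon^*\ge\min\left\{c,\ \tfrac14e^{-D\lambda^m}e^{-D\rho/(2c)}\right\}.$$

Hence $\limsup_{c\to0}c\log(1/\varepsilon^*)\le D\rho/2$.

*The mechanism.* Fix $\zeta\in(0,1/2)$ and a small $\theta>0$. Put

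$$L=\left\lfloor\frac{(1-2\zeta)\rho}{2ck}\right\rfloor,\qquad n=kL,\qquad n'=\left\lceil\frac{2Dn}{\gamma^2}\right\rceil .$$

Each cohort contains $L$ *regulars* and $n'$ *reserves*. A secret, uniformly random set of $\lceil\theta n'\rceil$ of its reserves is *eligible*. Objects $t<k$ are discarded.

In period $t\ge k$, the $n$ regulars of cohorts $t-k+1,\dots,t$ report. Let $X$ be $\log\lambda$ times the sum of their reports.

- If $|X|\ge(1-\zeta)Dn$, the verdict is the sign of $X$, and only the eligible reserves of cohort $t$ are asked to report.
- Otherwise all reserves of cohort $t$ are asked, and the verdict is their majority.

If the verdict is $+1$, the object is offered within cohort $t-k$. With probability $1-\zeta$ it goes to a uniformly chosen regular all of whose reports matched the verdicts. With probability $\zeta$ it goes to a uniformly chosen eligible reserve whose report matched the verdict. If there is no such agent, it goes to the head of the queue. Agents receive no feedback, and reserves are not told why they are asked.

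*Error.* Under truthful reports, (E2) and (E3) show that a verdict is wrong with probability at most $2e^{-(1-\zeta)Dn}$. If one agent deviates, the same bounds applied to the other reports give probability $e^{-\Omega(1/c)}=o(c)$. As in Step 1 of Section C.2, offers are accepted without evaluation.

We may therefore compute the value of what an agent receives as if all verdicts were correct, at an error of $o(c)$. It suffices to show that every pure departure from truthful evaluation then loses $\Omega(c)$.

*Regulars.* Some regular has a perfect record with probability $1-o(1)$. By symmetry, a truthful regular receives expected value

$$\Pi=\frac{1-\zeta-o(1)}{2L}.$$

For small $c$, this gives $\Pi\rho/k\ge(1+\zeta/2)c$. Whether the others' reports are correct is independent of the qualities and of her signals. So the value she receives is proportional to her probability of a perfect record.

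Let $d\le k$ be the number of her reports for which she does not hold an agreeing signal. Given her private history, her reports are correct independently. Each of these $d$ reports is correct with probability at most $1/2$, and each other report with probability $q$. Relative to truthful play, her probability of a perfect record is thus multiplied by at most

$$(2q)^{-d}\le1-\rho d/k,$$

where the inequality follows from convexity. She saves at most $cd$, so she loses at least $(\zeta c/2)\,\mathbb Ed$. Her signals are ex ante fair coins, so every pure departure has $\mathbb Ed\ge2^{-k}$.

*Reserves.* By the law of large numbers, a reserve is asked with probability $\theta+o(1)$. A departure therefore saves her at most $c(\theta+o(1))$. Truthful play gives her expected value $(\zeta-o(1))/(2n')$. After any pure departure, her report when eligible is correct with probability at most $1/2$, so she loses at least the fraction $1-1/(2q)$ of this value. The product $cn'$ converges to a positive constant that does not depend on $\theta$. For small $\theta$, her net loss is therefore $\Omega(c)$.

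The mechanism is thus incentive-compatible for small $c$, and

$$\liminf_{c\to0}c\log(1/\varepsilon^*)\ge(1-\zeta)(1-2\zeta)D\rho/2 .$$

Let $\zeta\to0$. ∎

### D.2 Proof of Proposition 4

*Sufficiency.* Choose $\gamma\downarrow0$ along a sequence with $\psi(2\gamma)/\gamma^3\to0$. Let $w$ be a subgradient of $\psi$ at $\gamma$, so that $0<w\le\psi(2\gamma)/\gamma$. Run $V_{\mathrm{spot}}$ with parameters $\gamma$ and $c=w\gamma$, using each agent only in her first period. Then $\kappa=O(c/\gamma^3)\to0$.

Offers carry odds of at least $\bar\lambda$, so accepting is optimal after any available signal. By (4), an agent who chooses strength $g\ge0$ and reports optimally obtains a constant plus $wg-\psi(g)$. This is maximized at $g=\gamma$. The error bound of Section B.3 therefore applies, and it tends to zero.

*Necessity.* If the lower limit is positive, then $\psi(g)\ge\beta g^3$ on $[0,\bar\gamma]$ for some $\beta>0$. Fix an agent in an incentive-compatible mechanism. Let $g_t$ be the strength she chooses for object $t$, with $g_t=0$ if she does not evaluate. Let $W=\sum_t\psi(g_t)$ and $p=\mathbb E|v|$. As she can secure payoff $0$, we have $\mathbb EW\le p$.

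Fix $g_0>0$ and let $\mathcal T=\{t:g_t\ge g_0\}$. For $\theta\le g_0$, let her replace each evaluation in $\mathcal T$ by a fair coin with probability $\theta/g_t$. The fed signal then has strength $g_t-\theta$, so her payoff is

$$\mathbb E\left[\left(v-W+\theta\sum_{t\in\mathcal T}\frac{\psi(g_t)}{g_t}\right)\prod_{t\in\mathcal T}\left(1-\frac{\theta s_t\omega_t}{1+g_ts_t\omega_t}\right)\right].$$

Its derivative at $\theta=0$ is nonpositive, and hence

$$\beta\,\mathbb E\sum_{t\in\mathcal T}g_t^2\le\mathbb E\sum_{t\in\mathcal T}\frac{\psi(g_t)}{g_t}\le\frac{m}{1-\bar\gamma}\,\mathbb E\big[|v|+W\big]\le\frac{2mp}{1-\bar\gamma}.$$

Let $g_0\downarrow0$ and sum over agents as in Lemma 2. A signal of strength $g$ has divergence at most $2g^2/(1-\bar\gamma)$. The long-run average expected divergence per object is thus at most $4m/(\beta(1-\bar\gamma)^2)$. The proof of Lemma 1, with this quantity in place of $DN$, gives

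$$\varepsilon\ge\frac\nu2\exp\left(-\frac{4m}{\beta(1-\bar\gamma)^2}\right)>0 .\qquad∎$$

## Appendix E. Technical Properties

We use the following standard facts.

**(E1)** For probability measures $P$ and $P'$, the inequalities of Pinsker and of Bretagnolle and Huber [20, Chapter 2] state that

$$\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2},\qquad 1-\mathrm{TV}(P,P')\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$

**(E2)** By Hoeffding's inequality, a sum of $n$ independent $\pm1$ variables falls at least $x\ge0$ below its mean with probability at most $e^{-x^2/(2n)}$. Hence the majority of $n$ signals is wrong with probability at most $e^{-n\gamma^2/2}$. By symmetry, this probability is the same in both states.

**(E3)** Let $X$ be $\log\lambda$ times the sum of $n$ signals. Given $\omega$, the variable $\omega X$ has mean $nD$ and variance at most $n\log^2\lambda$. Also $\mathbb E[e^{-\omega X}\mid\omega]=1$, so Markov's inequality gives $\mathbb P(\omega X\le-x\mid\omega)\le e^{-x}$.

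**(E4)** Let $M_0=0,M_1,\dots,M_n$ be a martingale whose increments have absolute value at most $\sigma$. For $x,z>0$, the inequalities of Kolmogorov and Azuma state that

$$\mathbb P\Big(\max_j|M_j|\ge x\Big)\le\frac{\mathbb EM_n^2}{x^2},\qquad\mathbb P\big(|M_n|\ge z\sigma\sqrt n\big)\le2e^{-z^2/2}.$$
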